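# Covariance paths and detectable breaks of high-dimensional locally stationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local stationarity of a high-dimensional time series is commonly expressed by requiring every coordinate to be mean-square Lipschitz in rescaled time. We determine which covariance matrix functions are compatible with this requirement, and how large a violation must be before it can be detected. The admissible functions are exactly the Lipschitz curves of a coupling distance. For well-conditioned matrices this distance is equivalent, with dimension-free constants, to a weighted arboricity of the network of changing entries. For $n$ observations of a weakly dependent Gaussian process in dimension $p$, the smallest detectable break in this distance is of order $p^{1/8}n^{-1/3}$, up to logarithmic factors. Without smooth evolution between the breaks it is $p^{1/6}n^{-1/2}$. Hence breaks of fixed size can be counted up to dimension about $n^{8/3}$ and no further, while the threshold for piecewise constant covariances is $n^3$. No sparsity is assumed.

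## 1. Introduction

A dynamic network is often read from the covariance or precision matrix function of a nonstationary time series. To estimate it from one realization, the process must change slowly for most of the time. A standard formulation is stochastic Lipschitz continuity of the data generating filter, possibly interrupted by a few breaks [26, 25, 12]. Xu, Chen and Wu [24] impose this condition on each coordinate of a high-dimensional process, locate the breaks, and estimate the network between them.

They observe that the condition makes every covariance entry Lipschitz, and they show by an example that the converse fails. The example relies on an alternating sign in the filter. Away from time zero, another filter produces the same covariances and does satisfy the condition. Two questions therefore remain. Which covariance paths can a locally stationary process have at all? And since a break is by definition a failure of stochastic continuity, how large a failure can be seen in the data? We have not found either question in the literature.

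Existing theory measures breaks in other ways. One line of work allows smooth evolution and looks for a large jump in a single entry of the mean or covariance [24, 11, 27]; see also [9] for matrix-valued series. Another line assumes constant covariances on both sides of a jump $\Delta$. Up to logarithms, it requires the largest entry of $\Delta$ to exceed $n^{-1/2}$ [7], or its Frobenius norm [16, 8] or spectral norm [22] to exceed $(p/n)^{1/2}$. These conditions do not match the model. A jump of size $\delta$ in the sense of the model can violate all three unless $\delta\gtrsim p^{1/4}n^{-1/2}$ (Example 4.4). Even in combination, and even without smooth evolution, they stop at $p\approx n^2$.

In this paper we answer both questions. First, we characterize the admissible paths, with the exact Lipschitz constant. For well-conditioned matrices, local stationarity limits the density of the subnetworks that move: a hub may change all its edges at unit speed, but a large clique with generic signs may not. Second, we find the minimax detection boundary for Gaussian processes up to logarithmic factors. It lies polynomially below the guarantees above, and smooth evolution changes its exponent in $p$ as well as in $n$.

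Several ingredients have precedents. The characterization is a coordinatewise analogue of the lifting of Wasserstein curves [17, 3], combined with the duality between dense subgraphs and orientations [10]. Pairing a scan statistic with a sum statistic is standard in submatrix and community detection [6, 1]. The critical block sizes $p^{2/3}$ and $p^{3/4}$ that arise below also occur in [1], for known and unknown background density.

The main work is the lower bound under smooth evolution. It compares two Gaussian mixtures that are both far from white noise, when $p$ may greatly exceed $n$. We divide their generating functions, in the spirit of the cumulant bounds for low-degree polynomials in [20, 19], and turn the result into a total variation bound that holds for all tests. A sparse-grid identity in the manner of Smolyak [21] then lets smooth paths imitate the jump.

We use the following notation. For a matrix $B$, the symbols $|B|_\infty$, $|B|_F$, $|B|_{L_1}$ and $\rho(B)$ denote the largest absolute entry, the Frobenius norm, the largest absolute column sum and the spectral norm. We write $\langle B,B'\rangle=\operatorname{tr}(B^\top B')$. The matrix $B_{a\times b}$ keeps the entries in $a\times b$ and is zero elsewhere, and $B_S=B_{S\times S}$. Let $[p]=\{1,\dots,p\}$ and $\|Y\|=(\mathbb EY^2)^{1/2}$. Positive constants $c,C,C_1,\dots$ do not depend on $n$ or $p$.

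Section 2 presents the model and Section 3 the detection procedure. Section 4 states the results, which are proved in Section 5.

## 2. Time series model

Let $\varepsilon_i$, $i\in\mathbb Z$, be i.i.d. random vectors and $\mathcal F_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$. We observe the mean-zero vectors
$$X_i=H(\mathcal F_i;i/n)\in\mathbb R^p,\qquad i=1,\dots,n.$$
Let $\Sigma(t)$ be the covariance matrix of $H(\mathcal F_0;t)$ and $\Omega(t)=\Sigma(t)^{-1}$.

**Definition 2.1** (Piecewise local stationarity [24]). The process belongs to $\mathrm{PLS}_\iota(L)$ if there are points $0=t^{(0)}<\dots<t^{(\iota+1)}=1$ such that
$$\max_{j\le p}\|H_j(\mathcal F_0;t)-H_j(\mathcal F_0;t')\|\le L|t-t'|$$
whenever $t,t'$ lie in the same piece $[t^{(l)},t^{(l+1)})$. The last piece includes $t=1$.

The left side depends on the filter. The next definition extracts the part that is forced by the covariances.

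**Definition 2.2** (Coupling distance and size of a break). For covariance matrices $\Sigma,\Sigma'$, let
$$d(\Sigma,\Sigma')=\min\max_{j\le p}\|Y_j-Y_j'\|,$$
where the minimum is over pairs of mean-zero vectors $Y,Y'$ with covariances $\Sigma,\Sigma'$. The size of the $l$th break is $\delta_l=d\big(\Sigma(t^{(l)}-),\Sigma(t^{(l)})\big)$.

This is a semidefinite program in the cross-covariance, so a jointly Gaussian pair attains the minimum. Replacing the maximum over $j$ by the Euclidean norm gives the Bures–Wasserstein distance [3].

**Definition 2.3** (Arboricity norm). For a $p\times p$ matrix $B$, let
$$|B|_{\rm a}=\max_{\emptyset\ne S\subset[p]}|B_S|_F/|S|^{1/2}.$$

For an adjacency matrix, $|B|_{\rm a}^2$ is the largest average degree of a subgraph. For symmetric $B$,
$$\max\{|B|_\infty,\ p^{-1/2}|B|_F\}\le|B|_{\rm a}\le\min\{\rho(B),\ p^{1/2}|B|_\infty\}.\tag{2.1}$$

For the statistical results, fix constants $L\ge0$, $M>1$ and $c_1\in(0,1/3]$. Let $\theta_{h,j}=\sup_t\|H_j(\mathcal F_h;t)-H_j(\mathcal F_h';t)\|$ be the functional dependence measure [23], where $\mathcal F_h'$ is $\mathcal F_h$ with $\varepsilon_0$ replaced by an independent copy.

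**Assumption 2.4** (Distribution and dependence). The vector $(X_1,\dots,X_n)$ is Gaussian. The eigenvalues of its covariance matrix, and those of every $\Sigma(t)$, lie in $[1/M,M]$. Moreover $\max_j\sum_{k\ge h}\theta_{k,j}\le Mh^{-5}$ for all $h\ge1$.

**Assumption 2.5** (Spacing and size of breaks). The process belongs to $\mathrm{PLS}_\iota(L)$ for some $\iota\ge0$. Every piece has length at least $c_1$, and $\delta_l\ge\delta$ for $1\le l\le\iota$.

Assumption 2.4 covers independent Gaussian observations with well-conditioned covariances. We have not optimized the exponent $5$.

## 3. Method: change point detection by scanning subnetworks

Call $(i,N)$ admissible if $N$ is a power of two in $[n^{2/3},c_1n/20]$ and $3N<i\le n-3N$. As in [24], we compare local sample covariances on the two sides of $i$. We do so twice, on separated windows:
$$D_1=\frac1N\sum_{k=0}^{N-1}\big(X_{i+k}X_{i+k}^\top-X_{i-1-k}X_{i-1-k}^\top\big),\qquad 
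D_2=\frac1N\sum_{k=2N}^{3N-1}\big(X_{i+k}X_{i+k}^\top-X_{i-1-k}X_{i-1-k}^\top\big).$$
For nonempty $S\subset[p]$, define
$$T_S=\frac{\langle D_{1,S},D_{2,S}\rangle}{|S|},\qquad 
\eta_S=\begin{cases}|S|^{1/2}N^{-1}\log n,&S\ne[p],\\ N^{-1}\log n,&S=[p].\end{cases}$$
The full set has a smaller noise level $\eta_S$ because no search is needed to find it. We flag the interval $[(i-3N)/n,(i+3N)/n]$ if some $S$ with $\eta_S\le1$ satisfies
$$T_S>\nu_S:=C_0\{(LN/n)^2+\eta_S\}.\tag{3.1}$$
Here $C_0\ge1$ is a sufficiently large constant depending only on $M$.

We then use the narrowest-over-threshold rule [2]. Take a shortest flagged interval, record its midpoint, discard all flagged intervals that meet it, and repeat. Denote the recorded points by $\hat t^{(1)}<\dots<\hat t^{(\hat\iota)}$. The procedure does not use $\delta$ or $\iota$.

## 4. Theoretical results

We first compute the order of the coupling distance. Let $\gamma_2(B)$ be the factorization norm, that is, the least $\gamma$ such that $B_{jk}=u_j^\top v_k$ for some vectors with $|u_j|^2,|v_k|^2\le\gamma$.

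**Proposition 4.1** (Order of the coupling distance). Let $\Delta=\Sigma'-\Sigma$.

(i) **Well-conditioned matrices.** If the eigenvalues of $\Sigma$ and $\Sigma'$ lie in $[1/M,M]$, then
$$\frac{|\Delta|_{\rm a}}{2\sqrt M}\le d(\Sigma,\Sigma')\le\sqrt{M/2}\,|\Delta|_{\rm a}.\tag{4.1}$$

(ii) **Arbitrary conditioning.** If all variances are at most one, then $\gamma_2(\Delta)/2\le d(\Sigma,\Sigma')\le\{2\gamma_2(\Delta)\}^{1/2}$.

Pairwise couplings can be assembled into one process with no loss in the constant.

**Proposition 4.2** (Characterization of locally stationary paths). Fix the break points, and let the eigenvalues of $\Sigma(t)$, $t\in[0,1]$, stay in a compact subset of $(0,\infty)$. Then $\Sigma(\cdot)$ is the covariance function of a process in $\mathrm{PLS}_\iota(L)$ if and only if
$$d(\Sigma(t),\Sigma(t'))\le L|t-t'|\quad\text{within every piece.}\tag{4.2}$$
In that case the process can be taken Gaussian and serially independent, with $\max_j\|H_j(\mathcal F_0;t^{(l)})-H_j(\mathcal F_0;t^{(l)}-)\|=\delta_l$ at every break.

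Thus $\delta_l$ is the smallest jump of a filter that can produce the given covariances.

**Remark 4.3** (Fast edges form few forests). Suppose the eigenvalues lie in $[1/M,M]$, and let $t\ne t'$ be in one piece. Consider the graph of pairs whose covariance changes by at least $v|t-t'|$. By (4.1), each set $S$ spans at most $2ML^2|S|/v^2$ of its edges. Nash-Williams' theorem [18] states that a graph in which every $S$ spans at most $k(|S|-1)$ edges is a union of $k$ forests. So $\lceil4ML^2/v^2\rceil$ forests suffice, whatever the dimension. If $|\Omega(t)|_{L_1}\le\kappa_p$, as in [24], the same holds for the precision matrix with $L$ replaced by $M\kappa_pL$; see (5.7).

**Example 4.4.** Let $\Sigma(t)=I+(2\sqrt p)^{-1}\sin(\sqrt p\,t)W$. If $W$ is a symmetric Hadamard matrix, the eigenvalues lie in $[1/2,3/2]$ and all entries are $1/2$-Lipschitz. Yet every process with these covariances has $L\ge c\sqrt p$. By (2.1) and (4.1), this gap is the largest possible. If $W$ is the adjacency matrix of a star, then $L=1$ suffices, although the speed in spectral norm is of order $\sqrt p$.

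Next, let a jump equal $\delta s^{-1/2}$ times a symmetric Hadamard matrix on $s\asymp\sqrt p$ coordinates. Its coupling size and spectral norm are of order $\delta$. Both $|\Delta|_\infty$ and $p^{-1/2}|\Delta|_F$ are only of order $\delta p^{-1/4}$. This is the jump mentioned in the introduction.

We now turn to detection.

**Theorem 4.5** (Consistency of change point estimation). Let $p\le n^3$. There is a constant $K=K(L,M,c_1)$ such that the following hold as $n\to\infty$, uniformly over processes satisfying Assumptions 2.4 and 2.5.

(i) **With smooth evolution.** If $L>0$ and $\delta\ge\delta_+:=Kp^{1/8}(\log n/n)^{1/3}$, then
$$\mathbb P\Big(\hat\iota=\iota,\ \max_l|\hat t^{(l)}-t^{(l)}|\le\delta_+\Big)\to1.$$

(ii) **Without smooth evolution.** If $L=0$ and $\delta\ge Kp^{1/6}(\log n/n)^{1/2}$, then $\mathbb P(\hat\iota=\iota)\to1$.

**Theorem 4.6** (Minimax lower bound). There is $c_0=c_0(L,M)>0$ with the following property. Let $n,p\to\infty$ and $0<\delta\le c_0$, and assume one of the following.

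(i) **With smooth evolution.** $L>0$ and $\delta=o\big(p^{1/8}n^{-1/3}(\log p)^{-1/12}\big)$.

(ii) **Without smooth evolution.** $L=0$ and $\delta=o(p^{1/6}n^{-1/2})$.

Then every test of $\iota=0$ against $\iota=1$ under Assumptions 2.4 and 2.5 has worst-case error probabilities whose sum is at least $1-o(1)$. This remains true for independent observations and a known candidate break time.

Take $L>0$ and a fixed $\delta\le c_0$. The number of breaks can be estimated if $p\le c(n/\log n)^{8/3}$. Even their existence cannot be tested if $p\gg n^{8/3}(\log n)^{2/3}$. For $L=0$ the corresponding dimensions are $(n/\log n)^3$ and $n^3$.

The exponent arises as follows, ignoring logarithms. A jump of size $\delta$ stands out from the smooth evolution for about $n\delta$ observations. With these, the scan finds a block of $s$ coordinates if $s\le(n\delta^3)^2$. A larger block is visible only through its average over all coordinates, which has size $\delta\sqrt{s/p}$. That average must exceed the univariate boundary $n^{-1/3}$. The two requirements cover all $s$ exactly when $\delta\ge p^{1/8}n^{-1/3}$.

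The results have three limitations. The bounds differ by logarithmic factors. The scan is exhaustive, and we do not claim a polynomial-time procedure. Finally, Theorem 4.5 needs Gaussianity, whereas [24] treats large entrywise jumps under finite moments. Theorem 4.6 carries over to any larger class, but its least favourable precision matrices are dense.

## 5. Proof of main results

### 5.1. Preliminary lemmas

**Lemma 5.1.** Let $\Sigma(t)$ be Lipschitz and positive definite on a compact interval. Let $U(t)$ be bounded and measurable, with $U+U^\top=\dot\Sigma$ and $\max_j(U\Omega U^\top)_{jj}\le L^2$ almost everywhere. Then $\Sigma(t)=A(t)A(t)^\top$ for $p\times p$ matrices $A(t)$ whose rows are $L$-Lipschitz.

*Proof.* Solve $\dot A=U\Omega A$, starting from $\Sigma^{1/2}$. Both $AA^\top$ and $\Sigma$ solve the linear equation $\dot P=U\Omega P+P\Omega U^\top$ with the same initial value, so they coincide. Hence $\dot A\dot A^\top=U\Omega U^\top$. ∎

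**Lemma 5.2.** Let Assumption 2.4 hold, let $p\le n^3$, and write $\bar D_a=\mathbb ED_a$. With probability $1-O(n^{-1/2}\log n)$, for all admissible $(i,N)$ and all $S$ with $\eta_S\le1$,
$$\Big|T_S-\frac{\langle\bar D_{1,S},\bar D_{2,S}\rangle}{|S|}\Big|\le C\Big\{\frac{|\bar D_{1,S}|_F+|\bar D_{2,S}|_F}{|S|^{1/2}}\,\eta_S^{1/2}+\eta_S\Big\},$$
where $C$ depends only on $M$.

*Proof.* There are $O(n\log n)$ admissible pairs. It suffices to fix one and bound the failure probability by $O(n^{-3/2})$.

We first reduce to independent $D_1,D_2$. Let $\mathcal K$ be the covariance matrix of the observations they use. Obtain $\mathcal K_0$ by deleting the covariances between the two groups. The martingale decomposition of [23] gives
$$\|\mathbb E(X_{kj}\mid\mathcal F_{k-N})\|\le\sum_{h\ge N}\theta_{h,j}\le MN^{-5}.$$
So the vector of covariances between $X_{kj}$ and all observations up to time $k-N$ has length at most $M^{3/2}N^{-5}$. Therefore
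$$|\mathcal K-\mathcal K_0|_F^2\le CpN^{-9}\le Cn^{-3}.$$
Both matrices have eigenvalues in $[1/M,M]$, so the Kullback–Leibler divergence between the two Gaussian laws is $O(n^{-3})$. By Pinsker's inequality, assuming independence costs $O(n^{-3/2})$.

Put $E_a=D_a-\bar D_a$, $\ell=\log n$ and $s=|S|$. For fixed symmetric $B$, the tail bound for Gaussian quadratic forms [5, Example 2.12] gives
$$|\langle B,E_a\rangle|\le C\{|B|_F(x/N)^{1/2}+\rho(B)x/N\}\tag{5.1}$$
with probability at least $1-2e^{-x}$. There are at most $n^{3s}$ sets of size $s$, and the unit sphere of $\mathbb R^s$ has a $1/4$-net with at most $9^s$ points. Take $x=Cs\ell$ and note that $\rho(\bar D_a)\le M$. With probability $1-O(n^{-2})$, for all $S$,
$$|E_1|_\infty\le C(\ell/N)^{1/2},\qquad\rho(E_{1,S})\le C\{(s\ell/N)^{1/2}+s\ell/N\},$$
$$|\langle\bar D_{a,S},E_{3-a}\rangle|\le C\{|\bar D_{a,S}|_F(s\ell/N)^{1/2}+s\ell/N\},\qquad a=1,2.$$

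Now condition on $E_1$ and apply (5.1) to $B=E_{1,S}$, using $|E_{1,S}|_F\le s|E_1|_\infty$. With probability $1-O(n^{-2})$, all proper subsets with $\eta_S\le1$ satisfy
$$|\langle E_{1,S},E_2\rangle|\le C\{s^{3/2}\ell/N+(s\ell/N)^{3/2}+(s\ell/N)^2\}\le Cs\eta_S.$$
For $S=[p]$, take $x=C\ell$ and use $\rho(E_1)\le|E_1|_F$. This gives the bound $Cp\ell/N=Cp\eta_S$. Add the three error terms and divide by $s$. ∎

The remaining lemmas serve the lower bound. Let $m=\lfloor p/2\rfloor$. For an $m\times m$ matrix $B$ with $\rho(B)<1$, put
$$\Sigma[B]=\begin{pmatrix}I&B\\B^\top&I\end{pmatrix}.$$
For a random sequence $\mathbf B=(B_i)$, let $\mathbb Q[\mathbf B]$ be the law of observations that, given $\mathbf B$, are independent $N(0,\Sigma[B_i])$. Write $\mathbb Q_N[B]$ when there are $N$ observations sharing one random matrix $B$.

For a signed measure $\mu$, let $\|\mu\|_{\rm TV}$ be its total variation norm. Let $\|\mu\|_\star$ be the $L^2(\mathbb Q[0])$ norm of its density with respect to $\mathbb Q[0]$. Then $\|\mu\|_{\rm TV}\le\|\mu\|_\star$, and a probability measure satisfies
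$$\|\mu-\mathbb Q[0]\|_{\rm TV}^2\le\|\mu\|_\star^2-1.\tag{5.2}$$
If $\mathbf B'$ is an independent copy of $\mathbf B$, a Gaussian integral gives
$$\|\mathbb Q[\mathbf B]\|_\star^2=\mathbb E\prod_i\det(I-B_iB_i'^\top)^{-1}.\tag{5.3}$$

We use two random $m\times m$ matrices. The matrix $G^\circ$ has independent $N(0,1/m)$ entries. For $s\le m$, choose independent uniform $s$-subsets $a,b$ of $[m]$. The matrix $\Gamma^\circ$ has independent $N(0,1/s)$ entries on $a\times b$ and is zero elsewhere. Let $G$ and $\Gamma$ be these matrices conditioned to have spectral norm at most $3$. The excluded events have probabilities at most $e^{-m/2}$ and $e^{-s/2}$ [13, Theorem II.13]. Put $\alpha=s/m$, so that the entries of $\Gamma^\circ$ and $\sqrt\alpha\,G^\circ$ have the same variance.

For an independent copy $(a',b')$, the overlaps $r_1=|a\cap a'|$ and $r_2=|b\cap b'|$ are independent hypergeometric variables. They have mean $\bar r=\alpha s$ and variance at most $\bar r$. Comparison with sampling with replacement [14, Theorem 4] gives
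$$\mathbb Ee^{x(r_1-\bar r)}\le e^{\bar rx^2},\qquad|x|\le1.\tag{5.4}$$

**Lemma 5.3.** Let $A$ have independent $N(0,v)$ entries on a fixed rectangle $a\times b$ and zeros elsewhere, conditioned on $\rho(A)\le\varrho$, where $0<\varrho\le1/2$. If $\rho(B)\le1/2$ and $x\ge1$, then
$$\mathbb E\det(I-AB^\top)^{-x}\le\exp\big(2x^2v|B_{a\times b}|_F^2\big).$$

*Proof.* Replacing $B$ by $B_{a\times b}$ does not change the determinant, so assume they are equal. On the convex set $\{\rho(A)\le\varrho\}$, the function $f(A)=-\log\det(I-AB^\top)$ has gradient $(I-BA^\top)^{-1}B$. Its Frobenius norm is at most $\frac43|B|_F$.

A Gaussian law conditioned on a convex set retains its logarithmic Sobolev inequality [4]. Herbst's argument gives $\mathbb Ee^{y(f-\mathbb Ef)}\le e^{y^2\sigma^2/2}$ for all real $y$, with $\sigma^2=2v|B|_F^2$.

The law of $A$ is invariant under sign changes of its rows, and $\det(I-AB^\top)$ is affine in each row of $A$. Averaging over the signs gives $\mathbb Ee^{-f}=1$. Taking $y=-1$ shows that $\mathbb Ef\le\sigma^2/2$. Hence $\mathbb Ee^{xf}\le e^{(x+x^2)\sigma^2/2}\le e^{x^2\sigma^2}$. ∎

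**Lemma 5.4.** (i) If $g=(g_i)$ is deterministic and $\max_i|g_i|\le1/6$, then $\|\mathbb Q[(g_iG)]\|_\star^2\le\exp(18|g|^4)$.

(ii) Let $0<\tau\le1/6$ and $\lambda=N\tau^2$, with $\lambda^2\le s/8$. Then
$$\|\mathbb Q_N[\tau\Gamma]\|_\star^2\le(1-e^{-s/2})^{-1}\exp(16\lambda^2\alpha^2).$$

*Proof.* (i) Apply Hölder's inequality to (5.3) with exponents $x_i=|g|^2/g_i^2$, omitting zero terms. Use Lemma 5.3 with $A=g_iG$, $B=g_iG'$, $v=g_i^2/m$ and $|B|_F^2\le9mg_i^2$. Each of the resulting expectations is at most $\exp(18|g|^4)$, and $\sum_i1/x_i=1$.

(ii) Put $\vartheta=2\lambda^2/s^2$, so that $\vartheta s\le1/4$. Apply Lemma 5.3 given $a,b,\Gamma'$. Then remove the conditioning on $\rho(\Gamma')$, which costs a factor $(1-e^{-s/2})^{-1}$. By (5.4), what remains is
$$\mathbb E\exp(\vartheta\chi^2_{r_1r_2})\le\mathbb Ee^{2\vartheta r_1r_2}\le\mathbb Ee^{4\vartheta\bar rr_2}\le e^{8\vartheta\bar r^2}=e^{16\lambda^2\alpha^2}.\qquad∎$$

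For a signed measure $\mu$ on $\mathbb R^{2mN}$ with $\|\mu\|_\star<\infty$, define its transform by
$$F(z)=\int e^{z^\top x-|z|^2/2}\,d\mu(x).$$
The Hermite expansion identifies such measures with power series, isometrically for the inner product in which monomials are orthogonal and $\|z^\beta\|_\star^2=\beta!$; see [15].

Write $z=(\xi_i,\xi_i')_{i\le N}$ with $\xi_i,\xi_i'\in\mathbb R^m$, and let $Z=\sum_i\xi_i\xi_i'^\top$. The transform of $\mathbb Q_N[B]$ is $\mathbb Ee^{\langle B,Z\rangle}$. All series below are series in $Z$. Degree refers to $Z$, and $F^{\le k}$ is the part of $F$ of degree at most $k$.

**Lemma 5.5.** (i) If $F,F'$ are the transforms of $\mu,\mu'$, then $(FF')(Z/2)$ is the transform of the image of $\mu\otimes\mu'$ under $(x,x')\mapsto(x+x')/\sqrt2$. This image has $\star$-norm at most $\|\mu\|_\star\|\mu'\|_\star$ and total variation norm at most $\|\mu\|_{\rm TV}\|\mu'\|_{\rm TV}$.

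(ii) If $F=\sum_\beta c_\beta Z^\beta$ has degree at most $N$, then $\|F\|_\star^2\le\sum_\beta\beta!\,(2N)^{|\beta|}c_\beta^2$.

*Proof.* (i) The formula follows by substitution. The density of the image is a conditional expectation of the product of the two densities. Conditional expectation contracts both $L^1$ and $L^2$.

(ii) Different degrees are orthogonal, so let $F$ be homogeneous of degree $k$. Write $F=\sum_{\mathbf u,\mathbf v\in[m]^k}\mathcal T_{\mathbf u,\mathbf v}\prod_lZ_{u_lv_l}$, with $\mathcal T$ invariant under simultaneous permutations of $\mathbf u$ and $\mathbf v$. Then $k!\sum\mathcal T_{\mathbf u,\mathbf v}^2=\sum\beta!c_\beta^2$.

The inner product of two monomials in $z$ counts the matchings of their factors. Match the $\xi$ factors by a permutation $\sigma$ and the $\xi'$ factors by a permutation $\pi$. This leaves one free sample index for each cycle of $\sigma^{-1}\pi$. Therefore
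$$\|F\|_\star^2=\sum_{\sigma,\pi}N^{\mathrm{cycles}(\sigma^{-1}\pi)}\sum_{\mathbf u,\mathbf v}\mathcal T_{\mathbf u,\mathbf v}\mathcal T_{\mathbf u\circ\sigma,\mathbf v\circ\pi}\le k!\,N(N+1)\cdots(N+k-1)\sum\mathcal T_{\mathbf u,\mathbf v}^2$$
by the Cauchy–Schwarz inequality. Since $k\le N$, the claim follows. ∎

The next lemma says that a hidden block cannot be distinguished from a dense perturbation of the same energy. It applies even when both are easily distinguished from white noise.

**Lemma 5.6.** Let $p\to\infty$, $\lambda_*=p^{3/8}(\log p)^{-1/4}$ and $s=\lceil\lambda_*^2\rceil$. Suppose $N\ge p^{1/3}$, $0<\tau\le1/6$ and $\lambda=N\tau^2=o(\lambda_*)$. Then
$$\big\|\mathbb Q_N[\tau\Gamma/4]-\mathbb Q_N[\tau\sqrt\alpha\,G/4]\big\|_{\rm TV}\to0.$$

*Proof.* Put $k=\lfloor p^{1/3}\rfloor\le N$. Since $\alpha\asymp p^{-1/4}(\log p)^{-1/2}$,
$$\lambda^2/s\to0,\qquad\lambda\alpha^{3/2}\log p\to0,\qquad\lambda^2\alpha^2=o(k),\qquad k\log p=o(s).\tag{5.5}$$
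Let $\Phi_1=\mathbb Ee^{\tau\langle\Gamma,Z\rangle}$ and $\Phi_0=\mathbb Ee^{\tau\sqrt\alpha\langle G,Z\rangle}$. Define $\Psi_1,\Psi_0$ in the same way from $\Gamma^\circ,G^\circ$. Integrating out the Gaussian entries gives $\Psi_1=\Psi_0F$, where
$$F=\mathbb E\exp\Big(\frac12\sum_{j,l}u_{jl}Z_{jl}^2\Big),\qquad u_{jl}=\frac{\tau^2}s\big(\mathbb I\{j\in a,\,l\in b\}-\alpha^2\big).$$

*Step 1: the quotient is close to one.* Let $u'$ be an independent copy of $u$, and put $y_{jl}=4N^2u_{jl}u_{jl}'$. Then $|y_{jl}|\le4\lambda^2/s^2\to0$. Lemma 5.5(ii) and the series $\sum_h\binom{2h}h(y/4)^h=(1-y)^{-1/2}$ give
$$\|F^{\le k}\|_\star^2\le\mathbb E\prod_{j,l}(1-y_{jl})^{-1/2}\le\mathbb E\exp\Big(\sum_{j,l}\big(y_{jl}/2+y_{jl}^2\big)\Big).$$
Here $\sum y_{jl}^2\le16\lambda^4/s^2\to0$. Also $\sum y_{jl}/2=\vartheta(r_1r_2-\bar r^2)$, with $\vartheta=2\lambda^2/s^2$ and $\vartheta s\to0$. Apply (5.4) to $r_1$, and use $r_2^2\le\bar r^2+2s|r_2-\bar r|$. This yields
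$$\mathbb Ee^{\vartheta(r_1r_2-\bar r^2)}\le\mathbb Ee^{\bar r\vartheta^2r_2^2+\vartheta\bar r(r_2-\bar r)}\le e^{\vartheta^2\bar r^3}\,\mathbb Ee^{|W|},\qquad W=3\vartheta\bar r(r_2-\bar r).$$
By (5.5), $\vartheta^2\bar r^3=4(\lambda^2/s)\lambda^2\alpha^3\to0$. Thus $\mathbb EW^2\to0$, and $\mathbb Ee^{2|W|}$ is bounded by (5.4). Hence $\mathbb Ee^{|W|}\to1$. The constant term of $F$ is one, so
$$\|F^{\le k}-1\|_\star\to0.\tag{5.6}$$

*Step 2: conditioning has a negligible effect on low degrees.* By Lemma 5.5(ii), every matrix $B$ satisfies
$$\|(e^{\langle B,Z\rangle})^{\le k}\|_\star^2\le(1+2N|B|_F^2)^k.$$
For $B=\tau\Gamma^\circ$ and $B=\tau\sqrt\alpha\,G^\circ$, the right side has expectation at most $p^{Ck}$, because $\mathbb E(\chi_h^2)^k\le(h+2k)^k$.

If $V$ is a random element of a Hilbert space and $\mathbb P(\mathcal A)\ge1/2$, the Cauchy–Schwarz inequality gives $\|\mathbb E(V\mid\mathcal A)-\mathbb EV\|^2\le2\,\mathbb P(\mathcal A^c)\,\mathbb E\|V\|^2$. Consequently
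$$\|(\Phi_h-\Psi_h)^{\le k}\|_\star^2\le2e^{-s/2}p^{Ck}\to0,\qquad h=0,1.$$

*Step 3: high degrees are negligible.* Let $\Upsilon(Z)=(\Phi_1-\Phi_0F^{\le k})(Z/2)$. Lemmas 5.4 and 5.5(i), with (5.6), give $\|\Upsilon\|_\star\le C\exp(9\lambda^2\alpha^2)$. Since $\Psi_1=\Psi_0F$, the series $\Upsilon$ agrees up to degree $k$ with
$$\big\{(\Phi_1-\Psi_1)^{\le k}-(\Phi_0-\Psi_0)^{\le k}F^{\le k}\big\}(Z/2).$$
So $\|\Upsilon^{\le k}\|_\star\to0$ by Step 2 and Lemma 5.5(i). Using (5.5) again,
$$\|\Upsilon(Z/2)\|_\star\le\|\Upsilon^{\le k}\|_\star+2^{-k}\|\Upsilon\|_\star\to0.$$

*Step 4: total variation.* The difference of measures in the lemma has transform
$$(\Phi_1-\Phi_0)(Z/4)=\Upsilon(Z/2)+\{\Phi_0\,(F^{\le k}-1)\}(Z/4).$$
Step 3 handles the first term. For the second we use the total variation part of Lemma 5.5(i). The series $\Phi_0(Z/2)$ is the transform of a probability measure, which has total variation norm one however large its $\star$-norm is. The second term therefore contributes at most $\|F^{\le k}-1\|_\star$, and this tends to zero by (5.6). ∎

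### 5.2. Proof of main results

*Proof of Proposition 4.1.* (i) Let $(Y,Y')$ attain $d=d(\Sigma,\Sigma')$, and put $V=Y'-Y$. Then
$$\Delta=U_1+U_2^\top,\qquad U_1=\mathbb E\,VY'^\top,\qquad U_2=\mathbb E\,VY^\top.$$
Every row of $U_1$ and $U_2$ has length at most $\sqrt M\,d$. So $|\Delta_S|_F\le2(M|S|)^{1/2}d$, which is the first inequality.

If both precision matrices have $L_1$ norm at most $\kappa_p$, the rows of $\Omega U_1\Omega'$ and $\Omega'U_2\Omega$ have length at most $M^{3/2}\kappa_pd$. Since $\Omega-\Omega'=\Omega\Delta\Omega'$, this gives the bound used in Remark 4.3:
$$|\Omega-\Omega'|_{\rm a}\le2M^{3/2}\kappa_p\,d.\tag{5.7}$$

For the second inequality, consider arrays with $o_{jk}\ge0$ and $o_{jk}+o_{kj}=1$. Let $w$ range over probability vectors, and put $S_x=\{j:w_j>x\}$. By the minimax theorem,
$$\min_o\max_j\sum_ko_{jk}\Delta_{jk}^2=\max_w\frac12\sum_{j,k}\min(w_j,w_k)\Delta_{jk}^2=\max_w\frac12\int_0^\infty|\Delta_{S_x}|_F^2\,dx\le\frac12|\Delta|_{\rm a}^2,$$
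because $\int_0^\infty|S_x|\,dx=1$. For a minimizing array, set $U_{jk}=o_{jk}\Delta_{j k}$. Then $U+U^\top=\Delta$, and the rows of $U$ have length at most $|\Delta|_{\rm a}/\sqrt2$. Apply Lemma 5.1 to $\Sigma+t\Delta$, $0\le t\le1$. For a standard Gaussian vector $\varepsilon$, the pair $A(0)\varepsilon,A(1)\varepsilon$ is the required coupling.

(ii) Each of $U_1,U_2$ has $\gamma_2$ norm at most $d$, which gives the first inequality. For the second, take an optimal factorization $\Delta_{jk}=u_j^\top v_k$. Let $P^\pm$ be the Gram matrices of the vectors $(u_j\pm v_j)/2$. Then $\Sigma+P^+=\Sigma'+P^-$ and $P_{jj}^++P_{jj}^-\le\gamma_2(\Delta)$. A Gaussian vector with this common covariance can be written both as $Y+V^+$ and as $Y'+V^-$, where $Y,Y',V^\pm$ have covariances $\Sigma,\Sigma',P^\pm$. Hence
$$\|Y_j-Y_j'\|\le(P_{jj}^+)^{1/2}+(P_{jj}^-)^{1/2}\le\{2\gamma_2(\Delta)\}^{1/2}.\qquad∎$$

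*Proof of Proposition 4.2.* Necessity follows from the definition of $d$. Conversely, (4.1) and (4.2) make $\Sigma$ Lipschitz on each piece, and we extend it to the closure of the piece.

Fix a point $t$ of differentiability. Let $(Y,Y+hV)$ be an optimal coupling of $\Sigma(t)$ and $\Sigma(t+h)$, so that $\|V_j\|\le L$. Put $U_h=\mathbb E\,VY^\top$. Then
$$h^{-1}\{\Sigma(t+h)-\Sigma(t)\}=U_h+U_h^\top+O(h).$$
Also $(U_h\Omega(t)U_h^\top)_{jj}\le L^2$, since this is the variance of the linear projection of $V_j$ on $Y$. The matrices $U_h$ are therefore bounded, and any limit point as $h\to0$ satisfies the two constraints of Lemma 5.1.

The solutions of these constraints form a compact convex set. Its element of least Frobenius norm is a bounded measurable function of $t$. Lemma 5.1 now provides matrices $A_l(t)$ on the $l$th piece.

Let $\varepsilon_i=(\varepsilon_i^{(0)},\dots,\varepsilon_i^{(\iota)})$ have standard Gaussian blocks, and set $H(\mathcal F_i;t)=A_l(t)\varepsilon_i^{(l)}$ on the $l$th piece. The matrices $A_l(t)$ are invertible. We can thus take the blocks to be a Gaussian Markov chain in $l$ that realizes an optimal coupling at each break. ∎

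*Proof of Theorem 4.5.* Work on the event of Lemma 5.2, and consider two kinds of admissible pair. If the interval of $(i,N)$ contains no break, put $\Delta=0$. If $i=\lceil nt^{(l)}\rceil$, let $\Delta$ be the jump of $\Sigma$ at $t^{(l)}$.

In both cases (4.1) gives $|\bar D_a-\Delta|_{\rm a}\le\zeta:=12\sqrt M\,LN/n$. With $x_S=|\Delta_S|_F/|S|^{1/2}$, it follows that
$$|T_S-x_S^2|\le2x_S\zeta+\zeta^2+C\{(x_S+\zeta)\eta_S^{1/2}+\eta_S\}\le x_S^2/2+\nu_S$$
when $C_0$ is large. So every flagged interval contains a break. An interval centred at $\lceil nt^{(l)}\rceil/n$ is flagged whenever $x_S^2>4\nu_S$ for some $S$ with $\eta_S\le1$.

Flagged intervals have length at most $0.3c_1$. Two of them therefore meet if and only if they contain the same break. It remains to find a flagged interval around each break, of length at most $\delta_+$ in case (i).

(i) We may take $\delta=\delta_+$. Independent coupling shows that $\delta\le\sqrt{2M}$ if there is a break. By (4.1), some set $S$, of size $s$, has $x_S^2\ge\delta^2/M$.

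Choose a power of two $N_1\in[\kappa n\delta/2,\kappa n\delta]$. Here $\kappa\le1/6$ is fixed so that $8C_0L^2\kappa^2<1/M$ and $\kappa\sqrt{2M}\le c_1/20$. For large $K$ we have $N_1\ge n^{2/3}$. If
$$s^{1/2}N_1^{-1}\log n\le\delta^2/(8C_0M),$$
then $S$ raises a flag at scale $N_1$. Otherwise $s\ge c(n\delta^3/\log n)^2$, with $c$ independent of $K$. In that case
$$x_{[p]}^2\ge\frac{s\delta^2}{Mp}\ge cK^8(\log n/n)^{2/3}.$$
Choose a power of two $N_2\asymp n^{2/3}(\log n)^{1/3}$. At this scale $\nu_{[p]}\le C(\log n/n)^{2/3}$. For large $K$, we have $N_2\le N_1$ and the full set raises a flag. In either case the interval has length at most $6N_1/n\le\delta_+$.

(ii) Use the largest admissible $N\asymp n$. As above, either $S$ raises a flag or $s\ge c(n\delta^2/\log n)^2$. In the latter case $x_{[p]}^2\ge cK^6\log n/n>4\nu_{[p]}$ for large $K$. ∎

*Proof of Theorem 4.6.* Put $\tau=4\sqrt M\delta$ and $i_0=\lceil n/2\rceil$. By the choice of $c_0$, we may assume that $\tau$ is below any required constant. Unused coordinates are filled with independent standard Gaussians.

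A jump of $B$ by $\tau\Gamma$ changes $\Sigma[B]$ on $2s$ coordinates, by at least $\tau|\Gamma|_F/\sqrt s$ in arboricity norm. As $s\to\infty$, $|\Gamma|_F^2/s\to1$ in probability. By (4.1), such a break has size at least $\delta$ with probability tending to one. It thus suffices to construct a prior without breaks and a prior with this break whose mixtures are $o(1)$ apart in total variation.

(ii) Take $s=\lceil p^{2/3}\rceil$. Compare $B\equiv0$ with $B(t)=\tau\Gamma\,\mathbb I\{t\ge i_0/n\}$. With $N=n-i_0+1$, we have $\lambda=N\tau^2=o(p^{1/3})$. Hence $\lambda^2/s\to0$ and $\lambda\alpha\to0$. Lemma 5.4(ii) and (5.2) complete the proof.

(i) We may replace $p$ by $\min(p,\lfloor n^{2.9}\rfloor)$, which preserves the hypothesis because $2.9>8/3$. Take $s,\alpha,\lambda_*$ as in Lemma 5.6. For a large constant $C_1$, let
$$N=\big\lceil\max(C_1\tau n/L,\ p^{1/3})\big\rceil.$$
Then $N\le n/3$ eventually, and $\lambda=N\tau^2=o(\lambda_*)$. Define $R$ by $2^R\le1/\alpha<2^{R+1}$. For large $p$ we have $2^R\le N$.

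*Step 1: time profiles.* Fix a function $\psi$ that vanishes outside $[0,1)$, equals one on $[0,1/2]$, and is smooth and nonincreasing on $[0,\infty)$. Let $\psi_r(x)=\psi(2^rx)$. Put $w_r=\psi_{r-1}-\psi_r$ for $1\le r<R$, and $w_R=\psi_{R-1}$. Since $\sum_rw_r=\psi$,
$$\psi\otimes\psi=\sum_{r<R}w_r\otimes(\psi-\psi_{R-r})+\sum_{r\le R}w_r\otimes\psi_{R-r}.$$
Define
$$f_r^\pm=\tfrac12\big\{2^{R/2-r}w_r\pm2^{r-R/2}(\psi-\psi_{R-r})\big\},\qquad1\le r<R,$$
$$g_r^\pm=\tfrac12\big\{2^{r/2-R/4}w_r\pm2^{R/4-r/2}\psi_{R-r}\big\},\qquad1\le r\le R.$$
Symmetrizing the identity above gives
$$\psi^{\otimes2}+\sum_r(f_r^-)^{\otimes2}+\sum_r(g_r^-)^{\otimes2}=\sum_r(f_r^+)^{\otimes2}+\sum_r(g_r^+)^{\otimes2}.\tag{5.8}$$

The functions $f_r^\pm$ are smooth on $\mathbb R$, because the jumps at zero cancel. Away from zero, $\psi_r'$ is $O(2^r)$ and is supported on $[2^{-r-1},2^{-r}]$. These intervals have disjoint interiors. Summing geometric series for the remaining terms, we obtain the pointwise bound
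$$\sqrt\alpha\sum_r\big(|f_r^\pm|+|(f_r^\pm)'|+|g_r^\pm|\big)\le C\sqrt\alpha\,2^{R/2}\le C.\tag{5.9}$$

From now on all profiles are evaluated at $x=(nt-i_0)/N$. For $r\le R$, the function $\psi_r$ is nonzero at no more than $2^{1-r}N$ of the sample points $x_i=(i-i_0)/N$. Since $0\le w_r\le\psi_{r-1}$,
$$\tau^2\alpha\sum_ig_r^\pm(x_i)^2\le3\tau^2\alpha\,2^{-R/2}N\le5\lambda\alpha^{3/2}.\tag{5.10}$$

*Step 2: the two priors.* Let $G_r,G_r'$ be copies of $G$, and let all random matrices be independent. Set
$$B^0(t)=\tau\sqrt\alpha\sum_rf_r^+G_r,\qquad B^1(t)=\tau\psi\,\Gamma+\tau\sqrt\alpha\sum_rf_r^-G_r.$$
By (5.9), both paths have spectral norm at most $C\tau$. So the eigenvalues of $\Sigma[B^h(t)]$ lie in $[1/M,M]$ for small $\tau$.

Both paths are $C\tau n/N$-Lipschitz in spectral norm, except that $B^1$ jumps by $\tau\Gamma$ at $i_0/n$. For large $C_1$, (2.1) and (4.1) give (4.2). By Proposition 4.2, the paths are realized by independent Gaussian observations in $\mathrm{PLS}_0(L)$ and $\mathrm{PLS}_1(L)$ respectively.

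*Step 3: comparison of the mixtures.* We use two forms of data processing. First, multiplying $B_i$ by a deterministic $\omega_i\in[0,1]$ cannot increase total variation distances. It amounts to replacing $X_i$ by $\sqrt{\omega_i}X_i+\sqrt{1-\omega_i}X_i'$, with independent standard Gaussian $X_i'$.

Second, let $\mathbf B,\mathbf B',\mathbf U$ have spectral norms below $1/2$, with $\mathbf U$ independent of the other two. Adding an independent sample from $\mathbb Q[2\mathbf U]$ and dividing by $\sqrt2$ shows that
$$\|\mathbb Q[\mathbf B+\mathbf U]-\mathbb Q[\mathbf B'+\mathbf U]\|_{\rm TV}\le\|\mathbb Q[2\mathbf B]-\mathbb Q[2\mathbf B']\|_{\rm TV}.\tag{5.11}$$
By (5.9), the norm condition holds for all sums below. We pass from $B^1$ to $B^0$ in four moves.

1. Replace $\Gamma$ by $\sqrt\alpha\,G$. The profile $\psi$ takes values in $[0,1]$ and is nonzero at no more than $N$ sample points. The two forms of data processing and Lemma 5.6, applied with $8\tau$ in place of $\tau$, show that the mixture changes by $o(1)$.

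2. Add the terms $\tau\sqrt\alpha\,g_r^-G_r'$ one at a time. By (5.11), Lemma 5.4(i), (5.2) and (5.10), the total change is at most $CR\lambda\alpha^{3/2}$. This tends to zero by (5.5).

3. Replace $\psi G+\sum f_r^-G_r+\sum g_r^-G_r'$ by $\sum f_r^+G_r+\sum g_r^+G_r'$. For unconditioned Gaussian matrices, these two processes have the same law by (5.8). The conditioning costs at most $CRe^{-m/2}$.

4. Remove the terms $\tau\sqrt\alpha\,g_r^+G_r'$, at the same cost as in the second move.

The resulting path is $B^0$. Hence $\|\mathbb Q[B^1]-\mathbb Q[B^0]\|_{\rm TV}\to0$. ∎
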